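# Counting Critical Receiver Sets in Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of receivers in pliable index coding is *critical* if adding any absent receiver strictly increases the optimal broadcast rate. We ask how many critical sets there are on $m$ messages. This is also the size of the smallest list of encoders that solves every problem optimally. Scalar linear codes account for only $2^{O(m^3)}$ critical sets. We show that the true number is $2^{\Theta(2^m/\sqrt m)}$ when the rate is optimised over all alphabets, or when the alphabet is a suitable very large one. In the same setting, the number is already doubly exponential at rate $m-2$. Over every fixed alphabet, including the binary one, we prove the weaker lower bound $2^{m^{\Omega(\log m/\log\log m)}}$. It follows that scalar linear codes are suboptimal for almost all critical sets. The construction also gives doubly exponentially many multilinear matroids.

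## I. Introduction

In index coding [1], a sender broadcasts a function of $m$ messages to receivers that each hold some messages and demand a specified further one. In the pliable version, due to Brahma and Fragouli [2], a receiver accepts any message it does not hold. Song and Fragouli [3] gave an algebraic decoding criterion for linear pliable codes. Liu and Tuninetti [4] determined the optimal rate, over all codes, for several symmetric families of receivers.

Ong, Vellambi, and Kliewer [5] approached asymmetric problems through the receivers that are *absent*. They proved that the rate is at least $m-L_{\max}$, where $L_{\max}$ is the length of the longest nested chain of absent receivers. They also introduced critical sets of receivers, and showed that *perfectly nested* absent receivers give critical sets. These sets are indexed by partitions of the messages, so there are $2^{O(m\log m)}$ of them. Later work solved further nested families and all problems with at most four absent receivers [6], and gave new proofs of the earlier converses [7].

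The critical sets determine every optimal rate, because the rate of a problem is the least rate of a critical set containing it. To our knowledge, it has not been asked how many there are. We prove the following.

1. When the rate is optimised over all alphabets, there are $2^{\Theta(2^m/\sqrt m)}$ critical sets (Theorem 1).
2. In that setting, exactly $2^m-1$ critical sets have rate $m-1$, whereas at least $2^{2^{m/8}}$ have rate $m-2$ for large $m$ (Theorem 2).
3. In that setting, the bound $m-L_{\max}$ is tight for doubly exponentially many critical sets, but these are a vanishing fraction of the total (Theorem 3 and Corollary 1).
4. Over every fixed alphabet, there are at least $2^{m^{\Omega(\log m/\log\log m)}}$ critical sets (Theorem 4). For some binary problems, every nearly optimal encoder has superpolynomial circuit size (Corollary 2).

The first three results also hold over a single suitable alphabet, whose size is triply exponential in $m$.

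Our codes draw on ideas from complexity theory and cryptography. The large-alphabet codes use Potechin's device of permuting all truth tables at once [8], written as a commutator in the manner of Barrington [9]. That device has been used for conditional disclosure of very long secrets and for secret sharing [10], [11]. The small-alphabet codes use matching vectors [12], [13] and an identity from two-server private information retrieval [14]. This identity was applied to conditional disclosure in [15] and simplified in [16].

Those cryptographic schemes choose between disclosure and privacy. Pliable index coding has no privacy requirement, so serving different sets of receivers is not enough: a single code might serve all of them. Our codes therefore make many independent choices between two *decoding* requirements. They have so little slack that meeting both requirements of any one pair costs an extra transmission.

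### A. Problem Formulation

We use the model of [5]. Write $[a:b]=\{a,\dots,b\}$. Logarithms are to base 2.

The messages $X=(X_1,\dots,X_m)$ are independent and uniform over $\mathbb F_q$. A receiver is a set $H\subsetneq[1:m]$, and it knows $X_H$. A problem is a set $\mathbb U$ of receivers. The other proper subsets of $[1:m]$ are *absent*.

An *encoder* of length $\ell\ge0$ is any map $\mathsf E:\mathbb F_q^m\to\mathbb F_q^\ell$. It is *scalar linear* if it is $\mathbb F_q$-linear. It *serves* $H$ if, for some fixed $i\notin H$, the message $X_i$ is a function of $(\mathsf E(X),X_H)$. Let $\beta_q(\mathbb U)$ be the least length of an encoder serving every receiver in $\mathbb U$.

For a nonempty set $Q$ of prime powers, define the *rate* $\beta_Q=\min_{q\in Q}\beta_q$. Taking $Q=\{q\}$ gives $\beta_q$, and taking all prime powers gives the quantity $\beta$ of [5]. An encoder is *optimal* for $\mathbb U$ if its alphabet size is in $Q$, it serves $\mathbb U$, and it has length $\beta_Q(\mathbb U)$.

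**Definition 1.** A set $\mathbb U$ is *critical* (for $Q$) if adding any absent receiver strictly increases $\beta_Q$. Let $N_Q(m)$ be the number of critical sets, and $N_Q(m,\ell)$ the number with rate $\ell$.

**Definition 2.** The set $Q$ is *$m$-rich* if it contains $q=q_0^{\,2^{2^m}}$ for some odd prime power $q_0$.

The set of all prime powers is $m$-rich for every $m$. We use richness only as follows. If $\tau\le2^{2^{m-1}}$ is a power of two, then there is a finite field $\mathbb F$ of odd characteristic with
$$q=|\mathbb F|^\tau,\qquad |\mathbb F|\ge 3^{\,2^{2^{m-1}}}.\tag{1}$$

## II. Criticality and Closure

### A. The closure operator of an encoder

For $H\subseteq[1:m]$, define
$$\operatorname{cl}_{\mathsf E}(H)=\{i: X_i\text{ is a function of }(\mathsf E(X),X_H)\}.$$
This is a closure operator, so its closed sets form an intersection-closed family. Closure operators of this kind are studied in [17], [18]. Let $\mathbb U(\mathsf E)$ be the family of sets that are not closed. These are exactly the receivers that $\mathsf E$ serves.

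Let $h_{\mathsf E}(H)$ be the conditional entropy of $X_H$ given $\mathsf E(X)$, in $q$-ary units. The function $h=h_{\mathsf E}$ is monotone and submodular. If $\mathsf E$ has length $\ell$, then
$$h(\emptyset)=0,\quad h(\{i\})\le1,\quad h(\operatorname{cl}_{\mathsf E}(H))=h(H),\quad h([1:m])\ge m-\ell.\tag{2}$$
In arguments of $h$ and $\operatorname{cl}$, we omit braces and write unions with commas. We put $h(A\mid B)=h(A,B)-h(B)$.

**Lemma 1.**

(a) If $\mathsf E'$ serves $\mathbb U(\mathsf E)$, then $\operatorname{cl}_{\mathsf E}(H)\subseteq\operatorname{cl}_{\mathsf E'}(H)$ for all $H$. The two alphabets may differ.

(b) If $\mathbb U$ is critical and $\mathsf E$ is optimal for it, then $\mathbb U=\mathbb U(\mathsf E)$.

(c) If $\beta_Q(\mathbb U)\le\ell\le m$, then $\mathbb U$ lies in a critical set of rate $\ell$.

*Proof.* (a) Every $\mathsf E'$-closed set is $\mathsf E$-closed. Apply this to $\operatorname{cl}_{\mathsf E'}(H)$, which contains $H$.

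(b) A receiver in $\mathbb U(\mathsf E)\setminus\mathbb U$ could be added without increasing the rate.

(c) Take a maximal superset of $\mathbb U$ with rate at most $\ell$. It is critical. If it has an absent receiver, adding that receiver raises the rate above $\ell$. The increase is at most one, since one uncoded message serves the new receiver. So the rate is $\ell$. If no receiver is absent, every encoder serving the set has $\operatorname{cl}(\emptyset)=[1:m]$ and is injective. The rate is then $m=\ell$. ∎

Call two encoders $\mathsf E_1,\mathsf E_2$ of length $\ell$ *incompatible* if no encoder of length at most $\ell$, over any alphabet, serves $\mathbb U(\mathsf E_1)\cup\mathbb U(\mathsf E_2)$.

**Lemma 2.**

(a) $N_Q(m)$ is the least size of a list of encoders containing an optimal encoder for every problem on $m$ messages.

(b) If there are $M$ pairwise incompatible encoders of length $\ell\le m$ with alphabet sizes in $Q$, then $N_Q(m,\ell)\ge M$.

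*Proof.* (a) By Lemma 1(c), one optimal encoder for each critical set suffices. By Lemma 1(b), no encoder is optimal for two critical sets.

(b) Extend each set $\mathbb U(\mathsf E)$ to a critical set of rate $\ell$. Incompatibility makes these extensions distinct. ∎

### B. Encoders from linear maps

We will use the following standard syndrome construction.

**Lemma 3.** Let $\Lambda$ be a vector space of dimension $L\tau$ over a finite field $\mathbb F$. Let $\varphi_1,\dots,\varphi_m$ be linear maps on $\Lambda$, each of rank at most $\tau$, whose only common zero is $0$. Then there is an encoder of length $m-L$, with $q=|\mathbb F|^\tau$, such that
$$i\in\operatorname{cl}(H)\iff\bigcap_{j\in H}\ker\varphi_j\subseteq\ker\varphi_i.\tag{3}$$

*Proof.* Identify $\mathbb F_q$ with $\mathbb F^\tau$, and regard each $\varphi_i$ as a map into $\mathbb F^\tau$. The image of $(\varphi_1,\dots,\varphi_m)$ has dimension $L\tau$. Let $\mathsf E:\mathbb F^{m\tau}\to\mathbb F^{(m-L)\tau}$ be an $\mathbb F$-linear map with this image as its kernel. Two message tuples agree in both codeword and $X_H$ exactly when their difference lies in the kernel and vanishes on $H$. This gives (3). ∎

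Let $W_i\subseteq\Lambda^*$ be the span of the coordinates of $\varphi_i$. Then (3) reads $W_i\subseteq\sum_{j\in H}W_j$. Adding zero maps increases $m$ without changing $L$. We call this *padding*.

### C. Critical sets from matroids

Matroids were connected with index coding in [19], [20]. Here they describe the critical sets for which the nested-chain bound $\beta_q\ge m-L_{\max}$ [5, Lem. 7] is tight. Part (b) below is analogous to the theorem of Brickell and Davenport on ideal secret sharing [21].

**Lemma 4.**

(a) Suppose that the absent receivers are the proper flats of a matroid of rank $L$ on $[1:m]$, and that $\beta_Q(\mathbb U)\le m-L$. Then $\mathbb U$ is critical, with rate $m-L=m-L_{\max}$.

(b) If $\mathbb U$ is critical with rate $m-L_{\max}$, then its absent receivers are the proper flats of a matroid.

*Proof.* (a) The longest chain of proper flats has $L$ members. So $L_{\max}=L$, and the rate is $m-L$.

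Let $\mathsf E$ be any encoder of length at most $m-L$ serving $\mathbb U$. Its closed sets are flats, so $\operatorname{cl}_{\mathsf E}(H)$ contains the matroid closure of $H$. By (2), every basis $B$ has $h(B)\ge L=|B|$. Each message adds at most one to $h$, so $h(I)=|I|$ for every independent set $I$. Every set lies in the closure of a maximal independent subset of itself, and hence $h$ is the rank function. Thus $h(i\mid H)=1$ whenever $H$ is a flat and $i\notin H$. So $\mathsf E$ serves no absent receiver, and $\mathbb U$ is critical.

(b) Write $\mathbb U=\mathbb U(\mathsf E)$ with $\mathsf E$ optimal. Start from $\operatorname{cl}(\emptyset)$, and repeatedly add a new message and take the closure until $[1:m]$ is reached. The proper sets visited form a nested chain of absent receivers, so there are at most $L_{\max}$ steps. Each step raises $h$ by at most one, and the total rise is at least $L_{\max}$. Each step therefore raises $h$ by exactly one.

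The process can be made to visit any closed set $H$ and then add any $i\notin H$. Hence $h$ is an integer-valued monotone submodular function with increments at most one. It is therefore a matroid rank function, and its flats are the closed sets. ∎

**Remark 1.** For a scalar linear encoder, (3) holds with $\Lambda=\ker\mathsf E$ and the coordinate maps. Its closed sets are therefore the flats of a representable matroid. Conversely, by Lemmas 3 and 4(a), every matroid representable over some $\mathbb F_q$ with $q\in Q$ gives a critical set. Perfectly $L$-nested absent receivers correspond to a matroid with loops $P_0$ and $L$ independent parallel classes $P_1,\dots,P_L$. This recovers [5, Lem. 9].

## III. New Families of Incompatible Encoders

### A. Encoding a set family in linear maps

Fix integers $1\le k<n$ and a finite field $\mathbb F$ of odd characteristic with $|\mathbb F|>2n$. Let $\mathcal F$ be an arbitrary family of $k$-subsets of $[1:n]$.

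Let $\Omega$ be the set of all families of subsets of $[1:n]$. Put $V=\mathbb F^\Omega$ and $t=\dim V=2^{2^n}$. For $\omega\in\Omega$ and $Z\subseteq[1:n]$, write $\omega^Z=\{S\triangle Z:S\in\omega\}$. Define linear operators on $V$ by
$$(T_Zv)(\omega)=v(\omega^Z),\qquad (Av)(\omega)=(-1)^{|\omega\cap\mathcal F|}v(\omega),\qquad (Bv)(\omega)=v(\omega\triangle\{\emptyset\}).$$
Each squares to the identity $I$. The operators $T_i:=T_{\{i\}}$ commute, and $T_Z=\prod_{i\in Z}T_i$. The next lemma is the form of Potechin's idea [8] that we need.

**Lemma 5.** $(AT_ZBT_Z)^2$ equals $-I$ if $Z\in\mathcal F$, and equals $I$ otherwise.

*Proof.* We have $(T_ZBT_Zv)(\omega)=v(\omega\triangle\{Z\})$. So the operator in the statement multiplies $v(\omega)$ by
$$(-1)^{|\omega\cap\mathcal F|+|(\omega\triangle\{Z\})\cap\mathcal F|}.$$
The exponent is odd exactly when $Z\in\mathcal F$. ∎

We now distribute the four occurrences of $T_Z$ among the elements of $Z$. We do this by polynomial evaluation, as in Shamir's scheme [22], but with operators as evaluation points.

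Put $(A_1,A_2,A_3,A_4)=(A,B,A,B)$. Choose nonzero scalars $\lambda_{r,i}$, for $r\in[1:4]$ and $i\in[1:n]$, such that
$$\lambda_{r,i}^2\ne\lambda_{r,j}^2\quad(i\ne j),\qquad \lambda_{1,i}\lambda_{2,i}\lambda_{3,i}\lambda_{4,i}=1.\tag{4}$$
For example, take $\lambda_{r,i}=\lambda_i^{(-1)^r}$, where the $\lambda_i$ have distinct nonzero squares. Write $\lambda_{r,Z}=\prod_{i\in Z}\lambda_{r,i}$.

Let $\Lambda_0=V^{4k+1}$. Name its components $v_0,\dots,v_4$ and $p_{r,j}$, for $r\in[1:4]$ and $1\le j<k$. Form four polynomials with coefficients in $V$:
$$P_r(x)=v_rx^k+\sum_{j=1}^{k-1}p_{r,j}x^j+A_rv_{r-1}.$$
For a polynomial $P=\sum_jp_jx^j$ and an operator $a$, put $P(a)=\sum_ja^jp_j$. Define linear maps $\Lambda_0\to V$ by
$$\psi_{r,i}=P_r(-\lambda_{r,i}T_i),\qquad \psi_0=v_0-v_4.$$

**Lemma 6.** Fix $r$, a set $Z\subseteq[1:n]$, and values of $v_{r-1},v_r$. Consider the equations $\psi_{r,i}=0$, $i\in Z$, in the unknowns $p_{r,j}$.

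(a) If $|Z|<k$, the solutions form an affine space of dimension $(k-1-|Z|)t$.

(b) If $|Z|=k$, there is a solution iff $v_{r-1}=\lambda_{r,Z}A_rT_Zv_r$, and it is then unique.

(c) If $|Z|>k$, there is a solution iff $v_{r-1}=v_r=0$, and it is then zero.

*Proof.* The operators $a_i=-\lambda_{r,i}T_i$ commute and are invertible. For $i\ne j$, the difference $a_i-a_j$ is invertible because
$$(a_i-a_j)(a_i+a_j)=(\lambda_{r,i}^2-\lambda_{r,j}^2)I.$$
Division gives $P=(x-a_i)P'+P(a_i)$ for a polynomial $P'$. If $P(a_i)=0$, then $P(a_j)=(a_j-a_i)P'(a_j)$. By induction, the equations hold iff
$$P_r=\prod_{i\in Z}(x+\lambda_{r,i}T_i)\,R$$
for a polynomial $R$ of degree at most $k-|Z|$ with coefficients in $V$. This $R$ is unique, and it is zero if $|Z|>k$, which proves (c).

Otherwise, the prescribed end coefficients of $P_r$ impose two conditions: the coefficient of $x^{k-|Z|}$ in $R$ is $v_r$, and $\lambda_{r,Z}T_ZR(0)=A_rv_{r-1}$. For $|Z|<k$, these fix two different coefficients of $R$ and leave the rest free, giving (a). For $|Z|=k$, they concern the same coefficient, giving (b). ∎

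For a $k$-set $Z$, let $K_Z\subseteq\Lambda_0$ be the common kernel of the maps $\psi_{r,i}$ with $r\in[1:4]$ and $i\in Z$. By Lemma 6(b), projection onto $v_4$ is an isomorphism $K_Z\to V$. By (4), we have $v_0=(AT_ZBT_Z)^2v_4$ on $K_Z$. Lemma 5 now gives
$$\psi_0|_{K_Z}=\begin{cases}0,&Z\notin\mathcal F,\\-2v_4,&Z\in\mathcal F.\end{cases}\tag{5}$$

### B. Encoders over large alphabets

Take $n+6$ messages, named $1,\dots,n,e_0,e_1,\dots,e_4,y$. Let $\Lambda=\Lambda_0\oplus V^3\oplus V^4$, and denote the new components by $u\in V^3$ and $s=(s_1,\dots,s_4)\in V^4$. Define maps $\Lambda\to V^4$ by
$$\varphi_i=(\psi_{1,i},\dots,\psi_{4,i}),\qquad \varphi_{e_0}=(\psi_0,u),\qquad \varphi_{e_r}=(s_r,u),\qquad \varphi_y=s,$$
where $i\in[1:n]$ and $r\in[1:4]$.

With $\tau=4t$, we have $\dim\Lambda=(k+2)\tau$. Since $n>k$, Lemma 6(c) shows that the maps have no common zero other than $0$. Lemma 3 gives an encoder $\mathsf E_{\mathcal F}$ of length $(n+6)-(k+2)$.

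By (3) and (5), its closure has the following properties for every $k$-set $Z\subseteq[1:n]$.

- **(C1)** $y\in\operatorname{cl}(e_1,\dots,e_4)$. This always holds.
- **(C2)** $e_0\in\operatorname{cl}(Z,e_r)$ for each $r\in[1:4]$. This holds if $Z\notin\mathcal F$.
- **(C3)** $\operatorname{cl}(Z,e_0,y)$ contains all messages. This holds if $Z\in\mathcal F$.

The next lemma shows what it costs to have (C2) and (C3) for the same $Z$.

**Lemma 7.** Consider an encoder on $m$ messages that include those named above. Suppose that it satisfies (C1), (C2), and (C3) for one $k$-set $Z$. If $h(x)\le b$ for every $x\in Z\cup\{e_1,\dots,e_4,y\}$, then
$$h([1:m])\le\left(k+\tfrac74\right)b.$$

*Proof.* Put $\alpha=h(e_0\mid Z)$. By (C3),
$$h([1:m])\le h(Z)+\alpha+b.\tag{6}$$
By (C2), $h(Z,e_0,e_r)=h(Z,e_r)\le h(Z)+b$, so $h(e_r\mid Z,e_0)\le b-\alpha$. By (C1) and (C3), the closure of $Z\cup\{e_0,\dots,e_4\}$ contains all messages. Submodularity gives
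$$h([1:m])\le h(Z)+\alpha+4(b-\alpha).\tag{7}$$
Adding three times (6) to (7) yields $4h([1:m])\le4h(Z)+7b$. Finally, $h(Z)\le kb$. ∎

### C. Encoders over an arbitrary alphabet

Over small alphabets we use non-linear encoders. The next lemma is known in essence [12]–[16]. We include a proof of the exact form required. A vector with entries in $\{0,1\}$ is read over $\mathbb F_2$ or $\mathbb F_3$ as the context requires.

**Lemma 8.** For every integer $\kappa\ge2$, there are an integer $d$ with $2\le d\le(\kappa^2+1)^{3\sqrt\kappa}$ and vectors $u_z\in\{0,1\}^d$, indexed by the words $z\in[1:\kappa]^\kappa$, with the following property. For every $\mathcal F\subseteq[1:\kappa]^\kappa$, there is a map $G:\mathbb F_2^d\to\mathbb F_3^d$ such that, for all $z$ and $w$,
$$\langle u_z,\,G(w+u_z)-G(w)\rangle\ne0\iff z\in\mathcal F.\tag{8}$$

*Proof.* Index the coordinates by pairs $(J,\pi)$, where $J\subseteq[1:\kappa]$, $|J|\le3\sqrt\kappa$, and $\pi\in[1:\kappa]^J$. Their number $d$ obeys the stated bounds. Let $u_z$ have entry 1 at $(J,\pi)$ iff $z_J=\pi$.

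For $p\in\{2,3\}$, let $g_p\le3\sqrt\kappa$ be the least power of $p$ exceeding $\sqrt\kappa$. Let $\delta$ be the Hamming distance between $z$ and $z'$. By Lucas's theorem,
$$\binom{\delta+g_p-1}{g_p-1}=\sum_{j<g_p}\binom{g_p-1}{j}\binom{\delta}{j}$$
is $1$ modulo $p$ if $g_p$ divides $\delta$, and $0$ otherwise.

For fixed $z'$, the quantity $\binom\delta j$ is a sum of indicator functions, each depending on $j$ letters of $z$. Hence there is a vector $v^{(p)}_{z'}\in\mathbb F_p^d$ such that $\langle u_z,v^{(p)}_{z'}\rangle$ is the indicator of $g_p\mid\delta$, for all $z$. Since $g_2g_3>\kappa$, the two inner products are both nonzero iff $z=z'$.

Define
$$G(w)=\sum_{z'\in\mathcal F}(-1)^{\langle w,v^{(2)}_{z'}\rangle}\,v^{(3)}_{z'}.$$
The contribution of $z'$ to the inner product in (8) is
$$\pm\left((-1)^{\langle u_z,v^{(2)}_{z'}\rangle}-1\right)\langle u_z,v^{(3)}_{z'}\rangle.$$
It is nonzero iff $z'=z$. ∎

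**Lemma 9.** Let $\kappa,d$ be as in Lemma 8. Let $\sigma\ge0$ be an integer, and let $m\ge10d(2d+\sigma+1)$. Over every $\mathbb F_q$, there are $2^{\kappa^\kappa}$ encoders of a common length $\ell\le m$ with the following property. For any two of them, $\mathsf E_1$ and $\mathsf E_2$, every encoder over any alphabet serving $\mathbb U(\mathsf E_1)\cup\mathbb U(\mathsf E_2)$ has length greater than $\ell+\sigma$.

*Proof.* Fix $\mathcal F\subseteq[1:\kappa]^\kappa$ and its map $G$.

*Step 1: functions of a seed.* A *seed* is a triple $(s,w,\rho)\in\mathbb F_2\times\mathbb F_2^d\times\mathbb F_3^d$ with $\sum_j\rho_j=0$. For $j\in[1:d]$ and $\gamma\in\{0,1\}$, define
$$f_{j,\gamma}=w_j+\gamma s\in\mathbb F_2,\qquad f'_{j,\gamma}=\rho_j+\gamma\,G(w)_j\in\mathbb F_3.$$
A word $z$ selects the $2d$ functions with $\gamma=(u_z)_j$. Call the selected function $f'_{d,\gamma}$ the *last* one.

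The selected binary functions give $w'=w+su_z$. The selected ternary functions sum to $\langle u_z,G(w)\rangle$. By (8), there are two cases.

- If $z\notin\mathcal F$, this sum equals $\langle u_z,G(w')\rangle$. So the last function is determined by the other $2d-1$.
- If $z\in\mathcal F$, this sum equals $\langle u_z,G(w')\rangle$ iff $s=0$. So the $2d$ functions determine $s$, then $w$, and then $\rho$.

*Step 2: the encoder.* We use $K=\lceil(2d+\sigma)\log q\rceil$ seeds in parallel. Put $\xi=K/\log q$, so that $2d+\sigma\le\xi\le2d+\sigma+1$.

Assign a block of $\lceil\xi\rceil$ messages to each binary function, and a block of $\lceil\xi\log3\rceil$ messages to each ternary function. The $K$ values of a function can be represented injectively by a vector over $\mathbb F_q$ of its block's length. Take one further block of
$$L=\left\lfloor\xi\big(d+1+(d-1)\log3\big)\right\rfloor$$
messages, and map its contents injectively to a $K$-tuple of seeds. Since $\log3<1.6$, the blocks use at most $7.8d\xi+4d\le10d\xi\le m$ messages.

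For each function, the encoder sends the contents of its block minus the representation of its $K$ values. Messages outside all blocks are sent uncoded. The length is $\ell=m-L$. Given the codeword, knowing a function's block is equivalent to knowing its $K$ values, and knowing the seeds determines every message.

*Step 3: comparing two families.* Suppose that $z$ belongs to exactly one of two families, and that an encoder serves both resulting receiver sets. By Lemma 1(a), its closure contains the deductions from both cases of Step 1. So the blocks of the $2d-1$ selected functions other than the last have closure $[1:m]$. The number of messages in these blocks is less than
$$\xi\big(d+(d-1)\log3\big)+2d-1<L-\xi+2d\le L-\sigma.$$
By (2), the length of this encoder exceeds $m-L+\sigma$. ∎

## IV. Results on the Number of Critical Sets

We use three published enumeration results for the ground set $[1:m]$.

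- **(E1)** The number of intersection-closed families is $2^{(1+o(1))\binom m{\lfloor m/2\rfloor}}$ [23].
- **(E2)** The number of matroids is $2^{O(2^m/m^{3/2})}$ [24].
- **(E3)** For $m\ge12$, at most $2^{m^3/4}$ matroids are representable over some field [25].

**Theorem 1.** Let $m\ge8$ and let $Q$ be $m$-rich. For $5\le\ell\le m-3$,
$$\log N_Q(m,\ell)\ge\binom{m-6}{\ell-4}.$$
Moreover,
$$\frac1{64}\binom m{\lfloor m/2\rfloor}\le\log N_Q(m)\le(1+o(1))\binom m{\lfloor m/2\rfloor}.$$
The upper bound holds for every $Q$.

*Proof.* Put $n=m-6$ and $k=m-\ell-2$, so that $1\le k<n$. Choose $\mathbb F$ by (1) with $\tau=4t$. Section III-B gives an encoder $\mathsf E_{\mathcal F}$ of length $\ell$ for each family $\mathcal F$ of $k$-sets.

Suppose that an encoder of length $\ell'$ serves $\mathbb U(\mathsf E_{\mathcal F})\cup\mathbb U(\mathsf E_{\mathcal G})$, and let $Z\in\mathcal F\triangle\mathcal G$. By Lemma 1(a), it satisfies (C1), (C2), and (C3) for this $Z$. Lemma 7 with $b=1$ and (2) give
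$$m-\ell'\le k+\tfrac74<m-\ell.$$
So the encoders $\mathsf E_{\mathcal F}$ are pairwise incompatible. Since $\binom nk=\binom{m-6}{\ell-4}$, Lemma 2(b) gives the first bound.

For the lower bound on $N_Q(m)$, take $\ell-4=\lfloor(m-6)/2\rfloor$. The largest binomial coefficient at most doubles when its upper index increases by one, which gives the factor $1/64$.

For the upper bound, Lemma 1(b) shows that the absent receivers of a critical set, together with $[1:m]$, form an intersection-closed family. Apply (E1). ∎

We next show that doubly exponential growth begins as soon as two transmissions are saved.

**Theorem 2.** For every $Q$, we have $N_Q(m,m-1)=2^m-1$. If $m$ is sufficiently large and $Q$ is $m$-rich, then
$$\log N_Q(m,m-2)\ge2^{m/8},$$
and some critical set of rate $m-2$ has at least $2^{m/8}/m$ absent receivers.

*Proof.* The rate is $m$ iff no receiver is absent, and it is $m-1$ if exactly one is absent [5, Thms. 1 and 2]. So the critical sets of rate $m-1$ are those with exactly one absent receiver.

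For rate $m-2$, we enlarge the alphabet of $\mathsf E_{\mathcal F}$ and add messages that force $h$ to be small on the original messages.

Let $g\ge2$ be the largest power of two with $14g+3\le m$. Put $k=2g-2$, $n=2k$, and $\tau=4t$. Choose $\mathbb F$ by (1), with $g\tau$ in place of $\tau$. For a family $\mathcal F$, take the subspaces $W_x\subseteq\Lambda^*$ of the maps in Section III-B. Here $\dim\Lambda^*=2g\tau$.

Since $\dim K_Z=t$, any $k$ of $W_1,\dots,W_n$ are independent and each has dimension $\tau$. The subspaces $W_y,W_{e_1},\dots,W_{e_4}$ also have dimension $\tau$. They involve only $u$ and $s$, whereas $W_1,\dots,W_n$ involve only $\Lambda_0$. As $g\le k$, each of the following triples $(x,C,x')$ satisfies $W_{x'}\cap\big(W_x+\sum_{j\in C}W_j\big)=0$:

- $(y,[1:j-1],j)$ for $j\in[1:g]$;
- $(i,\emptyset,y)$ for $i\in[1:n]$;
- $(e_r,\emptyset,1)$ for $r\in[1:4]$.

For each triple, choose a complement $Y$ of $W_{x'}$ in $\Lambda^*$ containing $W_x+\sum_{j\in C}W_j$. Write $Y=W_x\oplus Y_1\oplus Y_2$, where $\dim Y_1=\dim Y_2=(g-1)\tau$. Add two messages $a_1,a_2$ with subspaces $W_x\oplus Y_1$ and $W_x\oplus Y_2$. Finally, add one message $o$ with subspace $W_1+\dots+W_g$.

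There are now $n+7+2(g+n+4)=14g+3$ messages, and we pad to $m$. All subspaces have dimension at most $g\tau$. Lemma 3, applied with $g\tau$ and $L=2$, gives an encoder $\mathsf E'_{\mathcal F}$ of length $m-2$. It satisfies (C1)–(C3) under the same conditions as before. It also has $[1:g]\subseteq\operatorname{cl}(o)$ and, for each triple,
$$x\in\operatorname{cl}(a_1)\cap\operatorname{cl}(a_2),\qquad C\subseteq\operatorname{cl}(a_1,a_2),\qquad \operatorname{cl}(a_1,a_2,x')=[1:m].\tag{9}$$

Suppose that an encoder of length at most $m-2$ serves $\mathbb U(\mathsf E'_{\mathcal F})\cup\mathbb U(\mathsf E'_{\mathcal G})$, with $\mathcal F\ne\mathcal G$. It inherits all these closure relations. By submodularity, (2), and (9),
$$h(x)+h(a_1,a_2)\le h(x,a_1)+h(x,a_2)\le2\le h([1:m])\le h(a_1,a_2)+h(x'\mid C).$$
Thus $h(x)\le h(x'\mid C)$ for every triple.

Summing over the triples of the first kind gives $g\,h(y)\le h([1:g])\le h(o)\le1$. The other triples then give $h(i)\le1/g$ for $i\in[1:n]$ and $h(e_r)\le1/g$ for $r\in[1:4]$. Apply Lemma 7 with $b=1/g$ and $Z\in\mathcal F\triangle\mathcal G$. It gives $h([1:m])\le2-1/(4g)$, contradicting (2).

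The encoders $\mathsf E'_{\mathcal F}$ are therefore pairwise incompatible. Since $k>(m-31)/14$, Lemma 2(b) gives, for large $m$,
$$\log N_Q(m,m-2)\ge\binom{2k}{k}\ge\frac{4^k}{2k+1}\ge2^{m/8}.$$
There are at most $2^{ma}$ nonempty families of at most $a$ absent receivers, which proves the last assertion. ∎

By comparison, a critical set of rate $m-2$ with an optimal scalar linear encoder has at most $m+1$ absent receivers, since they are the proper flats of a rank-two matroid.

The proofs so far obtain critical sets by extension. We now construct critical sets directly, as matroids. A matroid is *multilinear* if its rank function is a constant multiple of $H\mapsto\dim\sum_{i\in H}W_i$ for some subspaces $W_i$. Such a matroid need not be representable over a field [26]. The cycle argument below is the one familiar from Dowling geometries; see [27].

**Theorem 3.** Let $m\ge9$ and $n=\lfloor(m-1)/4\rfloor$. There are at least $2^{\binom n{\lfloor n/2\rfloor}}$ multilinear matroids on $[1:m]$. If $Q$ is $m$-rich, there are at least this many critical sets with rate $m-L_{\max}$.

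*Proof.* The first assertion does not involve $Q$, so assume that $Q$ is $m$-rich. Put $k=\lfloor n/2\rfloor$, and choose $\mathbb F$ by (1) with $\tau=t$. Fix a family $\mathcal F$ of $k$-sets.

We first choose scalars satisfying (4) and one further condition. For all $k$-sets $Z_1,\dots,Z_4$ that are not all equal, the operator
$$\mu\,A_1T_{Z_1}A_2T_{Z_2}A_3T_{Z_3}A_4T_{Z_4},\qquad \mu=\prod_{r=1}^4\lambda_{r,Z_r},\tag{10}$$
must have no nonzero fixed vector.

Choose the $\lambda_{r,i}$ with $r\le3$ independently and uniformly in $\mathbb F^\times$, and define $\lambda_{4,i}$ by (4). If the $Z_r$ are not all equal, some independent scalar has exponent $\pm1$ in $\mu$, so $\mu$ is uniform. At most $t$ values of $\mu$ give (10) a nonzero fixed vector. Each ratio $\lambda_{r,i}/\lambda_{r,j}$ with $i\ne j$ is also uniform. The probability that any requirement fails is therefore at most $(16^nt+4n^2)/(|\mathbb F|-1)$, which is less than one by (1).

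Now assign a separate message to each of the $4n+1$ maps $\psi_{r,i},\psi_0$ on $\Lambda_0$, and pad to $m$ messages. We claim that the common kernel of any set of these maps has dimension divisible by $t$.

Let $Z_r$ be the set of $i$ for which $\psi_{r,i}$ is chosen. By Lemma 6, the variables $p_{r,j}$ contribute a multiple of $t$ to the dimension. The conditions on $v_0,\dots,v_4$ lie on the edges of a five-cycle, with $\psi_0$ corresponding to the edge $v_4v_0$. Each edge imposes no condition, identifies its ends by an invertible map, or forces both ends to zero.

Unless all five edges are identifications, the identifications divide the cycle into paths, and each path contributes dimension $t$ or $0$. If all five are identifications, the solutions correspond to the fixed vectors of (10). These form the zero space when the $Z_r$ are not all equal. When they are equal, (10) is $\pm I$ by Lemma 5. This proves the claim.

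The codimension of the common kernel, divided by $t$, is thus the rank function of a multilinear matroid of rank $4k+1$. By (5), the set $\{\psi_{r,i}:r\in[1:4],\,i\in Z\}\cup\{\psi_0\}$, for a $k$-set $Z$, is a basis iff $Z\in\mathcal F$. So different families give different matroids.

By (3), the encoder of Lemma 3 has the flats of this matroid as its closed sets. Its length is $m-(4k+1)$, and Lemma 4(a) completes the proof. ∎

**Remark 2.** Theorem 3 contrasts with the bound (E3) for representable matroids. Taking $\psi_0$ as a secret and the $\psi_{r,i}$ as shares, it also gives $2^{\binom n{\lfloor n/2\rfloor}}$ access structures on $4n$ parties that admit ideal perfect secret-sharing schemes.

We now remove the assumption on the alphabet.

**Theorem 4.** For every $\varepsilon\in(0,1)$, there are $c>0$ and $m_0$ such that, for every $Q$ and every $m\ge m_0$,
$$\log N_Q(m)\ge m^{c\log m/\log\log m}.$$
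The same lower bound holds for the logarithm of the size of any list that contains, for each problem $\mathbb U$, an encoder serving $\mathbb U$ with length at most $\beta_Q(\mathbb U)+m^{1-\varepsilon}$.

*Proof.* Put $\sigma=\lfloor m^{1-\varepsilon}\rfloor$. Let $\kappa$ be the largest integer with $(\kappa^2+1)^{3\sqrt\kappa}\le m^{\varepsilon/2}$. For large $m$, we have $10d(2d+\sigma+1)\le m$. Also, $\sqrt\kappa\log\kappa=\Theta(\log m)$, so
$$\log\kappa^\kappa=\Theta\!\left(\frac{\log^2m}{\log\log m}\right),$$
with constants depending only on $\varepsilon$.

Apply Lemma 9 with any $q\in Q$. The resulting $2^{\kappa^\kappa}$ encoders are pairwise incompatible, and Lemma 2(b) gives the bound on $N_Q(m)$. Each corresponding problem $\mathbb U(\mathsf E)$ has rate at most $\ell$. No encoder of length at most $\ell+\sigma$ serves two of these problems, which gives the bound on lists. ∎

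**Corollary 1.** As $m\to\infty$, the fraction of critical sets having an optimal scalar linear encoder tends to zero, uniformly in $Q$. If $Q$ is $m$-rich, the fraction with rate $m-L_{\max}$ also tends to zero.

*Proof.* For the first assertion, compare Theorem 4 with Remark 1 and (E3). For the second, compare Theorem 1 with Lemma 4(b) and (E2). ∎

**Corollary 2.** For every $\varepsilon\in(0,1)$, there is $c'>0$ with the following property. For all large $m$, there is a problem $\mathbb U$ on $m$ binary messages for which every encoder serving $\mathbb U$ with length at most $\beta_2(\mathbb U)+m^{1-\varepsilon}$ requires at least $m^{c'\log m/\log\log m}$ Boolean gates of fan-in two.

*Proof.* There are $2^{O((S+m)\log(S+m))}$ circuits with at most $S$ gates, $m$ inputs, and at most $2m$ outputs. If $S$ gates sufficed for every problem, these circuits would form a list as in Theorem 4, with $Q=\{2\}$. ∎

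**Remark 3.** Two gaps remain. Theorem 1 determines $\log N_Q(m)$ only to within a factor of $64+o(1)$. For a fixed alphabet, we do not know whether the number of critical sets is doubly exponential.
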